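# Cointegration of Matrix-Valued Time Series: Sample Size and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how long a $p_1\times p_2$ matrix-valued time series must be observed before a bilinear cointegrating relation can be found. Let $T$ be the sample length and $\kappa$ the speed of adjustment. Without the matrix structure, $\kappa T$ must be of order $p_1p_2$. With it, order $p_1+p_2$ is necessary and sufficient, even when the increments are serially dependent and their covariance matrix is unknown and arbitrarily ill-conditioned. In well-conditioned error-correction models, the minimax rate for the cointegration spaces is $(p_1+p_2)/(\kappa T)$. This gain has a computational price. We construct a hierarchy of semidefinite variance ratio tests whose $\ell$-th level has size $(p_1p_2)^{O(\ell)}$ and needs $\kappa T$ of order $p_1p_2/\ell$, up to a logarithm. Conversely, polynomials of degree $o(p_1p_2/(\kappa T))$ cannot separate the error-correction model from a random walk. For cointegration among latent factors, we rule out polynomial-time tests at sample lengths approaching $p_1p_2$, assuming the tensor PCA conjecture. The main device is an operator scaling argument that removes the unknown covariance matrix from the analysis of the hierarchy.

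## 1 Introduction

Economic data often arrive as a sequence of matrices, such as trade flows between countries. Keeping the rows and columns distinct is expected to save both observations and computation. For common stochastic trends this expectation has been confirmed. Li, Yan and Yao (2025) show that eigenanalysis of the row and column covariance matrices is more accurate and cheaper than eigenanalysis of the flattened data. Chen et al. (2025) obtain related results.

Much less is known about the complementary problem of finding a few stationary combinations among many integrated series. Li and Xiao (2024) and Hecq, Ricardo and Wilms (2025) study the matrix error-correction model in fixed dimensions, and Lopetuso and Caporin (2026) propose a related specification. Li, Yan and Yao (2025) impose the model on a latent factor matrix of fixed size. To recover that matrix, they need factor strength exponents above $1/2$ and a limit on the number of integrated idiosyncratic entries.

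Methods for an unrestricted vector of $N$ series need $T$ to be at least of order $N$ (Johansen, 1995; Onatski and Wang, 2018; Zhang, Robinson and Yao, 2019; Bykhovskaya and Gorin, 2022). This is a severe requirement when $N=p_1p_2$. The trade data of Li, Yan and Yao (2025), for example, have $23^2=529$ cells and 273 months. It is therefore natural to ask whether the matrix structure makes cointegration analysis possible when $T\ll N$, and whether it again saves computation.

The first answer is positive. Bilinear cointegration can be tested once $\kappa T$ exceeds a multiple of $p_1+p_2$, and it cannot be tested at a smaller order. The number of series may thus be of order $T^2$. The test allows any positive definite $N\times N$ covariance matrix, including one that contains strong factors. For well-conditioned models we also estimate the two cointegration ranks and attain the minimax rate for the cointegration spaces.

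The second answer is negative, in the senses made precise in Section 4.2. For $p_1=p_2=p$, the results are as follows.

| Effective length $\kappa T$ | Upper bound | Lower bound |
|---|---|---|
| At most $2p$ | None | Every test is asymptotically powerless |
| At least $Cp$ | Test of size $e^{O(p)}$ | Degree $o(p)$ fails if $\kappa T\asymp p$ |
| $p^{2-\delta}$, $0<\delta<1$ | Test of size $\exp\{O(p^\delta\log^2p)\}$ | Degree $o(p^\delta)$ fails |
| At least $Cp^2$ | One eigenanalysis of the flattened data | None |

Here "size" is the order of a semidefinite programme. The polynomial-time threshold indicated by these bounds is the one at which the matrix structure is no longer needed.

Several ingredients come from earlier work. Variance ratios and low-frequency transforms are standard in cointegration analysis (Breitung, 2002; Müller and Watson, 2013). Lifting to symmetric powers is used by Doherty, Parrilo and Spedalieri (2004) and Johnston, Lovitz and Vijayaraghavan (2023). Trade-offs between signal and running time for tensors with independent noise are due to Bhattiprolu, Guruswami and Lee (2017) and Wein, El Alaoui and Moore (2019), among others. Zhang and Kileel (2025) give uniform sketching bounds on algebraic sets. Our low-degree calculation follows Bandeira, Kunisky and Wein (2020).

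The new difficulty is that $T\ll N$ observations cannot be whitened, whereas the usual analysis of a lifted matrix depends on the condition number. We leave the inner product on the lifted space free and optimize over it. A capacity argument in the style of Gurvits (2004) shows that, for every covariance matrix, some inner product balances the lifted problem as well as in the isotropic case, up to a factor of two.

Section 2 sets out the hypotheses and procedures, Section 3 gives their guarantees, Section 4 contains the lower bounds, and Section 5 concludes. Proofs are in Appendices A and B. We write $\|\cdot\|$ for the Euclidean or operator norm, $\otimes$ for the Kronecker product, $\preceq$ for the positive semidefinite order, and $a\wedge b$, $a\vee b$ for the minimum and maximum.

## 2 Model and methodology

### 2.1 Model formulation

Let $X_0,\ldots,X_T$ be $p_1\times p_2$ matrices with $p_1\ge p_2$. Put $N=p_1p_2$ and $x_t=\mathrm{vec}(X_t)$, so that $u^\top X_tv=b^\top x_t$ for $b=v\otimes u$. The levels may contain an unknown additive constant, and we take the data to be the increments $\Delta x_1,\ldots,\Delta x_T$. They have mean zero, and $\Gamma$ denotes their joint $TN\times TN$ covariance matrix.

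Two models motivate the problem. The matrix error-correction model is
$$
\Delta X_t=A_1X_{t-1}A_2^\top+V_t,\qquad A_j=\alpha_j\beta_j^\top, \tag{2.1}
$$
where $\alpha_j,\beta_j$ are $p_j\times k_j$, $V_t$ is white noise, and $\beta_1^\top X_t\beta_2$ is stationary. The factor model of Li, Yan and Yao (2025) is
$$
X_t=RF_tC^\top+E_t, \tag{2.2}
$$
where the small matrix $F_t$ may follow (2.1) and $E_t$ may be integrated.

We cover both through conditions on $\Gamma$. For $K\ge1$, the null hypothesis of no cointegration is
$$
H_0(K):\qquad I_T\otimes\Sigma\preceq\Gamma\preceq K\,I_T\otimes\Sigma\quad\text{for some }\Sigma\succ0. \tag{2.3}
$$
The constant $K$ limits the short-run dynamics, while $\Sigma$ is unrestricted. For stationary increments, (2.3) holds if the spectral density lies between $\Sigma$ and $K\Sigma$. We normalize spectral densities so that white noise has density equal to its variance.

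Let $D$ be the $T\times T$ tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. It is the covariance matrix of differenced white noise. For $\kappa\in(0,1]$ and $\eta\ge0$, the alternative $H_1(K,\kappa,\eta)$ states that, for some $u,v$, the increments of $y_t=u^\top X_tv$ have a covariance matrix $\Gamma_y$ satisfying
$$
\Gamma_y\preceq K\sigma_y^2I_T,\qquad \Gamma_y\preceq K\sigma_y^2(\eta I_T+\kappa^{-2}D),\qquad \sigma_y^2:=\mathrm{tr}(\Gamma_y)/T>0. \tag{2.4}
$$
Exact cointegration corresponds to $\eta=0$. A positive $\eta$ allows a small remaining random walk component.

**Remark 2.1.** (i) In (2.1) with $k_1=k_2=1$, the equilibrium error is an AR(1) process. If its coefficient is $1-\kappa$, then $H_1(2,\kappa,0)$ holds; see Lemma B.5. For general ranks, a stationary $y_t$ with spectral density at most $M\sigma_y^2$ gives $H_1(4M,1,0)$.

(ii) In (2.2), let $F_t$ and $E_t$ be independent. If each satisfies (2.3), so does $X_t$, whatever the loadings. Suppose instead that $\beta_1^\top F_t\beta_2$ is a fixed nondegenerate stationary process with bounded spectral density, for fixed vectors $\beta_1,\beta_2$. Suppose also that the joint covariance matrix of the $\Delta E_t$ has bounded norm. Taking $u=R(R^\top R)^{-1}\beta_1$ and $v=C(C^\top C)^{-1}\beta_2$ gives (2.4) with $\kappa=1$, bounded $K$ and
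$$
\eta=O\big(1/\{\lambda_{\min}(R^\top R)\lambda_{\min}(C^\top C)\}\big).
$$
Thus $\eta\to0$ for all positive strength exponents, even if every idiosyncratic entry is integrated.

### 2.2 mVR tests

The matrix $D$ has orthonormal eigenvectors $\phi_j(t)=\{2/(T+1)\}^{1/2}\sin\{\pi jt/(T+1)\}$, with eigenvalues
$$
\lambda_j=4\sin^2\frac{\pi j}{2(T+1)}\in\big[(j/T)^2,(\pi j/T)^2\big]. \tag{2.5}
$$
Define
$$
w_j=\sum_{t=1}^T\phi_j(t)\Delta x_t,\qquad \widehat\Omega_m=\frac1m\sum_{j=1}^mw_jw_j^\top,\qquad \widehat\Sigma=\frac1T\sum_{t=1}^T\Delta x_t\Delta x_t^\top .
$$
Cointegration makes the ratio $b^\top\widehat\Omega_mb/b^\top\widehat\Sigma b$ small at some $b=v\otimes u$. We retain the null only if we can certify that there is no such $b$.

For $z\in\mathbb R^p$, let $z^{[r]}$ have entries $(r!/a!)^{1/2}z^a$, indexed by the multi-indices $a$ with $|a|=r$. Then $\|z^{[r]}\|=\|z\|^r$. Let $L_i$ map the basis vector $e_a$ to $(a_i/r)^{1/2}e_{a-1_i}$, where $1_i$ is the $i$-th unit multi-index. Direct calculation gives
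$$
L_iz^{[r]}=z_iz^{[r-1]},\qquad \sum_iL_i^\top L_i=I,\qquad \sum_iL_iL_i^\top=\frac{p+r-1}{r}I .
$$

Fix a level $\ell\in\{1,\ldots,p_1\}$ and put $\ell_j=\ell\wedge p_j$. Let
$$
\psi(u,v)=v^{[\ell_2]}\otimes u^{[\ell_1]}\in\mathbb R^{d},\qquad \psi_-(u,v)=v^{[\ell_2-1]}\otimes u^{[\ell_1-1]}\in\mathbb R^{d_-}.
$$
For the cell $c=(i,j)$, let $J_c=L_j\otimes L_i$, the two factors acting on the column and row parts. These $d_-\times d$ matrices satisfy
$$
\sum_cJ_c^\top J_c=I_d,\qquad \sum_cJ_cJ_c^\top=sI_{d_-},\qquad s=\prod_{j=1}^2\frac{p_j+\ell_j-1}{\ell_j}=\frac d{d_-}. \tag{2.6}
$$
Write $J(w)=\sum_cw_cJ_c$. For symmetric matrices $S$ and $Q$ of orders $N$ and $d_-$, set
$$
\Phi(S,Q)=\sum_{c,c'}S_{cc'}J_c^\top QJ_{c'}.
$$
Since $\Phi(ww^\top,Q)=J(w)^\top QJ(w)$, the map $\Phi$ is monotone in $S$ when $Q\succeq0$. For $b=v\otimes u$,
$$
\psi(u,v)^\top\Phi(S,Q)\psi(u,v)=(b^\top Sb)\;\psi_-(u,v)^\top Q\psi_-(u,v). \tag{2.7}
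$$

The level-$\ell$ matrix variance ratio (mVR) test retains $H_0(K)$ if and only if
$$
\Phi\big(\widehat\Omega_m-\widehat\Sigma/(4K),\,Q\big)\succeq0\quad\text{for some }Q\succ0. \tag{2.8}
$$
By (2.7), such a $Q$ certifies that every bilinear variance ratio is at least $1/(4K)$. Problem (2.8) is a semidefinite programme of order $d\le(2ep_1/\ell)^{2\ell}$. At level one, $Q$ is a scalar and the test is an eigenanalysis of the flattened data.

### 2.3 Estimation of the cointegration spaces

The estimator uses a bandwidth $m$ for initialization and a bandwidth $m_0$ afterwards.

1. Let $\widehat\psi$ be a unit eigenvector for the smallest eigenvalue of $\Phi(\widehat\Omega_m,I)$. Form the $N\times N$ matrix $\widehat M$ with entries $\widehat\psi^\top J_c^\top J_{c'}\widehat\psi$. Reshape its leading eigenvector into a $p_1\times p_2$ matrix, and let $(u,v)$ be the leading singular pair.

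2. Minimize $b^\top\widehat\Omega_{m_0}b$ over unit vectors in the linear space $\{\mathrm{vec}(u\xi^\top+\zeta v^\top):\xi\in\mathbb R^{p_2},\zeta\in\mathbb R^{p_1}\}$. Replace $(u,v)$ by the leading singular pair of the reshaped minimizer. Do this $\lceil\log_2T\rceil$ times.

3. Let $\widehat\Pi_1$ project onto the eigenvectors of $(v\otimes I)^\top\widehat\Omega_{m_0}(v\otimes I)$ with eigenvalues below $1/(4K)$, and let $\widehat k_1$ be its rank. Define $\widehat\Pi_2$ and $\widehat k_2$ in the same way from $(I\otimes u)^\top\widehat\Omega_{m_0}(I\otimes u)$.

Step 2 is a Gauss–Newton iteration of the kind used in low-rank regression (Luo et al., 2024). Steps 2 and 3 take polynomial time at every level.

## 3 Large-sample theory

The effective sample length required at level $\ell$ is
$$
n_1=p_1p_2,\qquad n_\ell=\frac{p_1p_2}{\ell\wedge p_2}\log\frac{2ep_1}{\ell}\quad(2\le\ell\le p_1). \tag{3.1}
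$$
We always have $n_\ell\ge p_1$. At the top level, $n_{p_1}=p_1\log(2e)$ is of order $p_1+p_2$.

### 3.1 Theory for the mVR tests

**Assumption 3.1.** *The stacked increments equal $\sum_{i\ge1}a_iz_i$. The vectors $a_i\in\mathbb R^{TN}$ are nonrandom with $\sum_i\|a_i\|^2<\infty$. The $z_i$ are independent with mean zero, variance one and $\mathsf E\exp(z_i^2/c_0^2)\le2$.*

This covers all centred Gaussian increments and all linear processes driven by independent sub-Gaussian innovations.

**Theorem 3.1.** *Let Assumption 3.1 hold. There is a constant $C_1$, depending only on $c_0$, with the following property. For any $1\le\ell\le p_1$, take $m=\lceil C_1K^2n_\ell\rceil$ and suppose that $m\le T$.*

*(i) Under $H_0(K)$, the level-$\ell$ test rejects with probability at most $4/N$, whatever the matrix $\Sigma$.*

*(ii) Under $H_1(K,\kappa,\eta)$, it rejects with probability at least $1-4/N$, provided that*
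$$
\kappa T\ge20Km\qquad\text{and}\qquad\eta\le1/(40K^2).
$$

**Remark 3.1.** (i) For fixed $K$, the top level is consistent when $\kappa T\ge C(p_1+p_2)$, and the first level when $\kappa T\ge Cp_1p_2$. Neither condition contains a logarithm. By Remark 2.1(ii), the tests also detect cointegration among latent factors of any positive strength, without estimating the factors or their number.

(ii) The test does not use $\kappa$, $\eta$ or $\Sigma$. It uses an upper bound $K$, which may grow slowly with $T$ because the theorem is nonasymptotic. Some restriction on short-run dynamics is needed even for a single series (Müller, 2008).

(iii) Under the null, the proof gives a solution of (2.8) with margin $\Phi(\Sigma,Q)/8$, and Lemma B.1 bounds the eigenvalues of that solution. The ellipsoid method therefore finds a solution in time polynomial in $d$, $T$ and the logarithm of the condition number of $\Sigma$. Conditioning affects the numerical precision but not the sample length.

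### 3.2 Convergence theory for the estimator

Let $\Pi_j$ be the orthogonal projection onto the column space of $\beta_j$, and put $\Pi_\perp=I_N-\Pi_2\otimes\Pi_1$.

**Assumption 3.2.** *The ranks satisfy $1\le k_1,k_2\le\bar k$, and*
$$
K^{-1}I_T\otimes\Pi_\perp\preceq\Gamma\preceq K\big(I_T\otimes\Pi_\perp+\kappa^{-2}D\otimes I_N\big).
$$

**Remark 3.2.** Unlike (2.3), this assumption restricts conditioning. To verify it for (2.1), put $\alpha=\alpha_2\otimes\alpha_1$ and $\beta=\beta_2\otimes\beta_1$, with $\beta^\top\beta=I$, and let $G=\beta^\top\alpha$. The transfer function of the increments is
$$
\Theta(z)=I-\alpha G^{-1}\beta^\top+(1-z)\alpha G^{-1}\{I-(I+G)z\}^{-1}\beta^\top .
$$
We have $\Theta(z)\Pi_\perp=\Pi_\perp$ and $\beta^\top\Theta(1)=0$. The assumption follows if $\mathrm{vec}(V_t)$ has covariance eigenvalues bounded away from zero and infinity, $\|\alpha G^{-1}\|=O(1)$, and $\|\{I-(I+G)z\}^{-1}\|=O(1/\kappa)$ on the unit circle.

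**Theorem 3.2.** *Let Assumptions 3.1 and 3.2 hold. There are constants $C_2,C_3,C_4$, depending only on $(c_0,K,\bar k)$, with the following property. If $m=\lceil C_2n_\ell\rceil$, $m_0=\lceil C_2p_1\rceil$ and $\kappa T\ge C_3n_\ell$, then with probability at least $1-4/N$,*
$$
(\widehat k_1,\widehat k_2)=(k_1,k_2),\qquad \|\widehat\Pi_1-\Pi_1\|+\|\widehat\Pi_2-\Pi_2\|\le C_4\frac{p_1+p_2}{\kappa T}.
$$

**Remark 3.3.** The level determines when the estimator works but does not affect its rate. Counting parameters and using the classical rate $1/T$ would suggest the error $(p_1+p_2)^{1/2}/(\kappa T)$. Theorem 4.1 shows that this is unattainable.

## 4 Statistical and computational limits

Let $\mathsf P_0$ be the law under which all entries of the increments are independent standard normal variables. For a unit vector $b$, let $\mathsf P_b$ be the law of the increments in
$$
\Delta x_t=-\kappa bb^\top x_{t-1}+e_t,\qquad e_t\overset{\rm iid}{\sim}\mathsf N\big(0,I_N-(1-\sigma^2)bb^\top\big),\qquad\sigma=1-\kappa/2, \tag{4.1}
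$$
with $b^\top x_t$ stationary. When $b=v\otimes u$, this is (2.1) with $A_1=-\kappa uu^\top$ and $A_2=vv^\top$. By Lemma B.5, it satisfies $H_1(2,\kappa,0)$, and Assumption 3.2 with $K=1$. Let $\mathsf P_1$ be the mixture of $\mathsf P_{v\otimes u}$ over independent uniform unit vectors $u,v$.

### 4.1 Statistical lower bounds

**Theorem 4.1.** *Let $p_1\to\infty$.*

*(i) The total variation distance between $\mathsf P_0$ and $\mathsf P_1$ tends to zero if $\kappa T=o(p_1)$. It also tends to zero if $\kappa T\le2p_1$ and $p_2\to\infty$.*

*(ii) There is an absolute constant $c>0$ such that, for large $p_1$,*
$$
\inf_{\widetilde\Pi}\sup_{u,v}\ \mathsf P_{v\otimes u}\Big\{\|\widetilde\Pi-uu^\top\|\ge c\Big(1\wedge\frac{p_1+p_2}{\kappa T}\Big)\Big\}\ge\frac12,
$$
*where the infimum is over all estimators.*

**Remark 4.1.** The top-level test and the rate in Theorem 3.2 are therefore optimal up to constants. An unrestricted cointegrating vector corresponds to the format $N\times1$. Its detection requires $\kappa T$ of order $N$, and its minimax rate is $N/(\kappa T)$. The matrix structure improves both by a factor of order $p_1\wedge p_2$.

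### 4.2 Computational lower bounds

**Theorem 4.2.** *Let $p_2>3$ and $\epsilon=q\kappa T/(p_1p_2)<1$. Every polynomial $f$ of degree at most $q$ in the increments satisfies*
$$
(\mathsf E_1f-\mathsf E_0f)^2\le\Big(\frac{\epsilon}{1-\epsilon}\vee\frac1{p_2-3}\Big)\mathsf{Var}_0(f).
$$

**Remark 4.2.** (i) The theorem is unconditional. Its reading as a bound on running time rests on the low-degree heuristic, which associates degree $q$ with time $e^{q}$ up to logarithms in the exponent (Kunisky, Wein and Bandeira, 2019). On that reading, the whole hierarchy in Theorem 3.1 is optimal up to such logarithms. The heuristic is not valid for every testing problem (Buhai et al., 2025).

(ii) There is also a direct link with algebraic equations. Let $g_1,\ldots,g_T$ be independent, with law either $\mathsf N(0,I)$ or $\mathsf N(0,I-bb^\top)$. Take the $h_j$ of Lemma B.5 and fresh standard normal vectors $g_j'$. After a known rotation of time, the vectors $h_j^{1/2}g_j+(1-h_j)^{1/2}g_j'$ have law $\mathsf P_0$ or $\mathsf P_b$. A cointegration test thus detects a planted root in $T$ random bilinear equations. The polynomial-time methods known to us for that task need a constant fraction of $N$ equations (e.g., Johnston, Lovitz and Vijayaraghavan, 2023).

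(iii) Estimation is at least as hard as testing when $\kappa T/p_1\to\infty$. Given consistent estimates $\widehat u,\widehat v$, evaluate $b^\top\widehat\Omega_{m_0}b$ at $\widehat v\otimes\widehat u$. It tends to zero under $\mathsf P_1$ by (A.2), and is at least $1/2$ with high probability under $\mathsf P_0$ by Lemma B.4(ii).

For the factor model, hardness follows from the standard conjecture on tensor principal component analysis (Montanari and Richard, 2014; Zhang and Xia, 2018; Brennan and Bresler, 2020). Algorithms may use real arithmetic and draw Gaussian variables.

**Assumption 4.1 (tensor PCA conjecture).** *Fix $k\ge3$ and $\epsilon>0$. Let $Z\in(\mathbb R^n)^{\otimes k}$ have independent standard normal entries, and let $\xi_1,\ldots,\xi_k$ be independent uniform unit vectors. No polynomial-time test distinguishes $Z$ from $n^{k/4-\epsilon}\xi_1\otimes\cdots\otimes\xi_k+Z$ with both error probabilities tending to zero.*

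**Theorem 4.3.** *Fix integers $1\le a_2\le a_1<a_3<a_1+a_2$, and let $p_1=n^{a_1}$, $p_2=n^{a_2}$ and $T=n^{a_3}-1$. Consider the factor models*
$$
X_t=n^{1/8}uf_tv^\top+E_t,\qquad\|u\|=\|v\|=1, \tag{4.2}
$$
*where the $f_t$ are independent standard normal variables and $E_t$ is an independent standard Gaussian matrix random walk. The top-level mVR test with $K=2$ has vanishing error under $\mathsf P_0$ and uniformly over (4.2). Under Assumption 4.1, no polynomial-time test has this property.*

**Remark 4.3.** Model (4.2) is the simplest case of (2.2) with an error-correcting factor and integrated idiosyncratic entries. The ratio $a_3/(a_1+a_2)$ can be arbitrarily close to one. Hence the obstruction persists up to $T=N^{1-\delta}$ for arbitrarily small $\delta>0$.

## 5 Conclusion

The matrix structure lowers the effective sample length needed for cointegration analysis from $p_1p_2$ to $p_1+p_2$. For testing, this holds with an arbitrary unknown covariance matrix. The mVR hierarchy reaches the lengths between these two orders at a computational cost that matches the low-degree bound up to logarithms.

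Some questions remain. The bandwidth constants have not been calibrated for applications, and the estimation theory assumes bounded ranks and good conditioning. Our reduction from tensor PCA covers latent factors. For exact cointegration in (2.1), the evidence for hardness consists of Theorem 4.2 and the reduction from bilinear equations.

## Appendix A: Proofs of the main results

**Proof of Theorem 3.1.** (i) The $\phi_j$ are orthonormal, so the joint covariance matrix of $w_1,\ldots,w_m$ lies between $I_m\otimes\Sigma$ and $KI_m\otimes\Sigma$. Apply Lemma B.4(i) to these vectors and to the increments, with dominating matrix $K\Sigma$ and $\delta=1/(2K)$. The same $Q$ serves both applications. With probability at least $1-4/N$,
$$
\Phi(\widehat\Omega_m,Q)\succeq\tfrac12\Phi(\Sigma,Q),\qquad \Phi(\widehat\Sigma,Q)\preceq\tfrac{3K}2\Phi(\Sigma,Q).
$$
The matrix in (2.8) is then at least $\Phi(\Sigma,Q)/8$.

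(ii) Let $b=v\otimes u$ satisfy (2.4), and put
$$
\epsilon=K\{\eta+(\pi m/(\kappa T))^2\}<1/(20K).
$$
By (2.5), the covariance matrix of $(b^\top w_j)_{j\le m}$ is at most $\epsilon\sigma_y^2I_m$. Apply the scalar case of Lemma B.3 to these variables with $\delta=1$, and to the $\Delta y_t$ with $\delta=1/(2K)$. This gives
$$
b^\top\widehat\Omega_mb\le2\epsilon\sigma_y^2,\qquad b^\top\widehat\Sigma b\ge\sigma_y^2/2,
$$
except with probability $2e^{-cm}+2e^{-cT/(4K^2)}$. This probability is at most $4/N$ for large $C_1$, because $T\ge m\ge C_1K^2p_1$. On the remaining event, $b^\top\{\widehat\Omega_m-\widehat\Sigma/(4K)\}b<0$. By (2.7), problem (2.8) is infeasible. ∎

**Proof of Theorem 3.2.** For unit vectors, write $e(b)=\|\Pi_\perp b\|$, $e_u=\|(I-\Pi_1)u\|$ and $e_v=\|(I-\Pi_2)v\|$. If $(u,v)$ is the leading singular pair of $B=\mathrm{vec}^{-1}(b)$, then
$$
e_u\vee e_v\le2\bar k^{1/2}e(b). \tag{A.1}
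$$
This is trivial if $e(b)>1/2$. Otherwise $\|B\|\ge\|\Pi_1B\Pi_2\|\ge1/(2\bar k^{1/2})$, while $e_u\|B\|=\|(I-\Pi_1)Bv\|\le e(b)$. The bound for $e_v$ is the same.

*Initialization.* Put $\epsilon_m=(\pi m/(\kappa T))^2$. Once $C_2$ is fixed, a large $C_3$ makes $\epsilon_m$ as small as we wish. By Assumption 3.2, the joint covariance matrix of $w_1,\ldots,w_m$ lies between $K^{-1}I_m\otimes\Pi_\perp$ and $KI_m\otimes(\Pi_\perp+\epsilon_mI)$.

Lemma B.4(i), with dominating matrix $2KI$ and $Q=I$, gives
$$
\|\Phi(\widehat\Omega_m-\mathsf E\widehat\Omega_m,I)\|\le2K\delta
$$
with probability at least $1-2/N$. Here $\delta$ is as small as we wish for large $C_2$.

The matrix $\widehat M$ is positive semidefinite with trace one, and $\mathrm{tr}(S\widehat M)=\widehat\psi^\top\Phi(S,I)\widehat\psi$. Comparing $\widehat\psi$ with $\psi(u,v)$ for a unit cointegrating pair gives
$$
\mathrm{tr}(\Pi_\perp\widehat M)\le\delta':=K^2(\epsilon_m+4\delta).
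$$
If $\delta'\le1/2$, the largest eigenvalue of $\widehat M$ is at least $1/(2\bar k^2)$. Its eigenvector therefore has $e(b)^2\le2\bar k^2\delta'$. Put $c_*=12K\bar k^{1/2}$. By (A.1), we can choose the constants so that the initial pair has $e_u\vee e_v\le1/(4c_*)$.

*Iteration.* Put $\epsilon=(\pi m_0/(\kappa T))^2$. Apply Lemma B.4(ii) with dominating matrix $K(\Pi_\perp+\epsilon I)$ and $\delta=1/(2K^2)$. With probability at least $1-2/N$, every unit $b$ of matrix rank at most two satisfies
$$
\frac{e(b)^2-\epsilon}{2K}\le b^\top\widehat\Omega_{m_0}b\le2K\{e(b)^2+\epsilon\}. \tag{A.2}
$$

Let the current error be $e_i=e_u\vee e_v\le1/(4c_*)$, and put $\bar u=\Pi_1u$ and $\bar v=\Pi_2v$. The search space in Step 2 consists of matrices of rank at most two. It contains
$$
u(\bar v-v)^\top+\bar uv^\top=\bar u\bar v^\top-(u-\bar u)(v-\bar v)^\top,
$$
whose normalization $b_*$ has $e(b_*)\le e_i^2/(1-e_i^2)\le2e_i^2$. By (A.2), the minimizer $b$ has $e(b)\le3K\{e(b_*)+\epsilon^{1/2}\}$. Then (A.1) gives
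$$
e_{i+1}\le c_*(e_i^2+\epsilon^{1/2})\le e_i/4+c_*\epsilon^{1/2}.
$$
For large $C_3$ this preserves the bound $1/(4c_*)$. Since $\epsilon^{1/2}\ge1/T$, the final pair has error at most $2c_*\epsilon^{1/2}$.

*Ranks and spaces.* Fix the final $v$. For any unit $u$, we have $e_u^2\le e(v\otimes u)^2\le e_u^2+e_v^2$. By (A.2), the quadratic form in Step 3 is at most $C\epsilon$ on unit vectors in the range of $\Pi_1$. It is at least $(1-\epsilon)/(2K)$ on unit vectors in the orthogonal complement.

For large $C_3$, the Courant–Fischer theorem shows that exactly $k_1$ eigenvalues lie below $1/(4K)$, and that they are at most $C\epsilon$. By (A.2), every unit $u$ in their eigenspace has $e_u^2\le(2KC+1)\epsilon$. Hence $\|\widehat\Pi_1-\Pi_1\|=O(\epsilon^{1/2})=O(p_1/(\kappa T))$. The column space is treated in the same way. ∎

**Proof of Theorem 4.1.** (i) By Lemma B.5, a rotation of time that does not depend on $b$ turns the increments into independent vectors. Their laws are $\mathsf N(0,I-h_jbb^\top)$ under $\mathsf P_b$ and $\mathsf N(0,I)$ under $\mathsf P_0$. Let $\mathcal L_b=d\mathsf P_b/d\mathsf P_0$, $\rho=b^\top b'$ and $\nu=\kappa T/2$. Gaussian integration gives
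$$
\mathsf E_0(\mathcal L_b\mathcal L_{b'})=\prod_j(1-h_j^2\rho^2)^{-1/2}=\exp\Big(\sum_{r\ge1}\frac{\rho^{2r}}{2r}\sum_jh_j^{2r}\Big). \tag{A.3}
$$
Since $\sum_jh_j^{2r}\le\nu$, the Taylor coefficients of (A.3) are bounded by those of $(1-\rho^2)^{-\nu/2}$.

Write $(a)_k=a(a+1)\cdots(a+k-1)$. The inner product of two independent uniform unit vectors in $\mathbb R^p$ has $2k$-th moment $(1/2)_k/(p/2)_k$. After averaging over $b$ and $b'$, the term of degree $2k$ in (A.3) is therefore at most
$$
t_k=\frac{(\nu/2)_k\,(1/2)_k^2}{k!\,(p_1/2)_k\,(p_2/2)_k}. \tag{A.4}
$$
Thus $\chi^2(\mathsf P_1\|\mathsf P_0)\le\sum_{k\ge1}t_k$.

We use $(1/2)_k\le k!$ and the identity $\sum_{k\ge1}(a)_k/(c)_k=a/(c-a-1)$, valid for $c>a+1$. The bound $t_k\le(\nu/2)_k/(p_1/2)_k$ gives $\chi^2\le\nu/(p_1-\nu-2)$ when $\nu<p_1-2$. If $\nu\le p_1$ and $p_2>3$, the bound $t_k\le(1/2)_k/(p_2/2)_k$ gives
$$
\chi^2(\mathsf P_1\|\mathsf P_0)\le1/(p_2-3). \tag{A.5}
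$$
Both assertions follow.

(ii) Fix unit vectors $u_0,v_0$, and put $b_0=v_0\otimes u_0$ and $\delta=\frac12\wedge\frac{p_1}{200\kappa T}$. The Varshamov–Gilbert bound supplies at least $e^{(p_1-1)/8}$ unit vectors $z\perp u_0$ at mutual distance at least one. Put $u=(1-\delta^2)^{1/2}u_0+\delta z$ and $b=v_0\otimes u$. The projections $uu^\top$ are at mutual distance at least $\delta/\sqrt2$.

We compare these laws with a reference law that retains a small random walk along $b_0$. Let $\gamma_j=1-h_j$ and $\widetilde\gamma_j=\gamma_j+\delta^2h_j$. Under $\mathsf Q$, let the rotated increments be independent with laws $\mathsf N(0,I-(1-\widetilde\gamma_j)b_0b_0^\top)$. The Gaussian divergence formula and Lemma B.5 give
$$
\begin{aligned}
\mathrm{KL}(\mathsf P_b\|\mathsf Q)&=\frac12\sum_j\Big\{\log\Big(1+\frac{\delta^2h_j}{\gamma_j}\Big)-\delta^2h_j\Big\}\\
&\le8\delta^2\sum_jh_j+\frac12\sum_{j\ge1}\log\Big\{1+\frac{(4\delta\kappa T)^2}{j^2}\Big\}\le9\delta\kappa T .
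\end{aligned}
$$
The last step uses $\sum_{j\ge1}\log(1+a^2/j^2)\le\pi a$.

This bounds the mutual information between the data and a uniformly chosen $z$. By Fano's inequality, every rule misidentifies $z$ with probability at least
$$
1-\frac{8(9\delta\kappa T+\log2)}{p_1-1}\ge\frac12
$$
for large $p_1$. An estimate with error below $\delta/(2\sqrt2)$ would identify $z$, which proves the claim. ∎

**Proof of Theorem 4.2.** If $\nu\le p_1$, use (A.5) and the Cauchy–Schwarz inequality. Suppose that $\nu>p_1$.

The ratio $\mathcal L_b$ depends only on the $T$ projections of the data on $b$. Under $\mathsf P_0$, the projections on $b$ and $b'$ are standard Gaussian vectors with cross-covariance $\rho I_T$. Hence the inner product of the degree-$r$ Hermite components of $\mathcal L_b$ and $\mathcal L_{b'}$ is the term of degree $r$ in (A.3). Projecting $d\mathsf P_1/d\mathsf P_0$ on polynomials of degree at most $q$ gives
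$$
(\mathsf E_1f-\mathsf E_0f)^2\le\mathsf{Var}_0(f)\sum_{1\le k\le q/2}t_k .
$$
Now $q<N/(2\nu)<\nu$. For $2k+2\le q$, formula (A.4) yields
$$
\frac{t_{k+1}}{t_k}=\frac{(\nu+2k)(2k+1)^2}{(2k+2)(p_1+2k)(p_2+2k)}\le\frac{2\nu q}{N}=\epsilon .
$$
Since $t_0=1$, the sum is at most $\epsilon/(1-\epsilon)$. ∎

**Proof of Theorem 4.3.** Put $\mu=n^{1/8}$. In (4.2), $\Gamma_y=I+\mu^2D$, so $H_1(2,1,\mu^{-2})$ holds. Since $T/p_1\to\infty$, the first claim follows from Theorem 3.1.

For the second, take a tensor PCA instance of order $k=a_1+a_2+a_3$ with strength $\theta=n^{k/4-1/16}\ge n^{a_3/2+3/16}$. Group its modes into a $p_1\times p_2\times(T+1)$ array, and apply a uniform random rotation to the last mode. The planted time vector is now uniform and independent of the other two vectors.

Draw $\chi$ from the chi distribution with $T+1$ degrees of freedom and put $\tau=2\mu\chi/\theta$. Then $\tau\le1$ with probability tending to one. On this event, multiply the array by $\tau$ and add independent $\mathsf N(0,1-\tau^2)$ entries. In the planted case the slices have, up to vanishing total variation, the law of
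$$
Y_t=2\mu f_tuv^\top+Z_t,\qquad t=0,\ldots,T,
$$
with standard Gaussian $f_t$ and $Z_t$. In the null case they are pure noise.

Set $\Delta X_t=(Y_t-Y_{t-1})/2+Z_t'$. Here the cells of $Z'$ are independent Gaussian series with covariance matrix $I_T-D/4\succeq0$. The total noise is white, so the output follows (4.2) in the planted case and $\mathsf P_0$ in the null case. A consistent polynomial-time test would contradict Assumption 4.1. ∎

## Appendix B: Technical lemmas

**Lemma B.1.** *For every $\Sigma\succ0$ there is $Q\succ0$ such that the matrices*
$$
U_c=Q^{1/2}J(\Sigma^{1/2}e_c)\,\Phi(\Sigma,Q)^{-1/2},\qquad c=1,\ldots,N,
$$
*satisfy*
$$
\sum_cU_c^\top U_c=I_d,\qquad\sum_cU_cU_c^\top\preceq2sI. \tag{B.1}
$$
*If $\Sigma$ is a multiple of the identity, one may take $Q=I$. In general, $\|\log Q\|$ is bounded by a polynomial in $d$ and $\log\mathrm{cond}(\Sigma)$.*

**Proof.** The first identity holds for every $Q\succ0$. The isotropic case follows from (2.6). In general, rescale so that $\lambda_{\min}(\Sigma)=1$, and consider
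$$
g(Q)=\log\det\Phi(\Sigma,Q)-2s\log\det Q+\mathrm{tr}\,Q .
$$
Stack the $J_c$ into a matrix $\mathcal J$. By (2.6) it is an isometry, and $\Phi(I,Q)=\mathcal J^\top(I\otimes Q)\mathcal J$. Jensen's inequality, applied to each eigenvector of $\Phi(I,Q)$, gives
$$
\log\det\Phi(\Sigma,Q)\ge\log\det\Phi(I,Q)\ge\mathrm{tr}\{\mathcal J^\top(I\otimes\log Q)\mathcal J\}=s\log\det Q .
$$
Thus $g(Q)\ge\sum_i(q_i-s\log q_i)$, where the $q_i$ are the eigenvalues of $Q$. It follows that $g$ attains its minimum at some $Q\succ0$. The first-order condition is
$$
\sum_cJ(\Sigma^{1/2}e_c)\,\Phi(\Sigma,Q)^{-1}J(\Sigma^{1/2}e_c)^\top=2sQ^{-1}-I .
$$
Multiplying on both sides by $Q^{1/2}$ proves (B.1).

Finally, $g(Q)\le g(I)\le d\log\mathrm{cond}(\Sigma)+d_-$, and each term $q_i-s\log q_i$ is at least $-s\log s$. Each term is therefore at most $d\log\{s\,\mathrm{cond}(\Sigma)\}+d_-$, which gives the last claim. ∎

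The next lemma combines standard decoupling and contraction arguments (Ledoux and Talagrand, 1991, Chapter 4; Vershynin, 2018, Chapter 6).

**Lemma B.2.** *Let $\xi=\sum_ia_iz_i\in\mathbb R^n$, with $z_i$ as in Assumption 3.1 and $\mathsf{Cov}(\xi)\preceq I$. Let $B$ be a symmetric bilinear map with matrix values, and let $g,g'$ be independent standard normal vectors. There is $C_0\ge1$, depending only on $c_0$, such that*
$$
\mathsf E\Psi\{B(\xi,\xi)-\mathsf EB(\xi,\xi)\}\le\mathsf E\Psi\{C_0B(g,g')\}
$$
*for every nonnegative convex function $\Psi$.*

**Proof.** By truncation and Fatou's lemma, assume that the sum is finite. Write $\zeta\le_{\rm cx}\zeta'$ if $\mathsf Ef(\zeta)\le\mathsf Ef(\zeta')$ for all convex $f$.

Suppose that a scalar $\zeta$ is centred, $\zeta'$ is symmetric, and $\mathsf P(|\zeta|>t)\le M\mathsf P(|\zeta'|>t)$ for all $t>0$, with $M\ge1$. Take an independent random sign $\varepsilon$ and a Bernoulli variable $\iota$ with mean $1/M$. Then
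$$
\zeta\le_{\rm cx}2\varepsilon\zeta\le_{\rm cx}2M\iota\varepsilon\zeta\le_{\rm cx}2M\zeta'.
$$
The first two steps use Jensen's inequality. The last holds because $|\iota\zeta|$ is stochastically smaller than $|\zeta'|$. Comparing tails, we obtain $z_i\le_{\rm cx}C\omega_i$ and $z_i^2-1\le_{\rm cx}C\omega_i\omega_i'$, for independent standard normal variables $\omega_i,\omega_i'$.

Put $B_{ij}=B(a_i,a_j)$, $\bar g=\sum_ia_i\omega_i$ and $\bar g'=\sum_ia_i\omega_i'$. Split the centred form into
$$
S_1=\sum_{i\ne j}z_iz_jB_{ij},\qquad S_2=\sum_i(z_i^2-1)B_{ii}.
$$

The sum $S_1$ is the average of $4\sum_{i\in I,j\notin I}z_iz_jB_{ij}$ over all subsets $I$. For fixed $I$, this has the law of a conditional expectation of $4B(\xi,\xi')$, where $\xi'$ is an independent copy of $\xi$. Replacing the coordinates one at a time then gives $S_1\le_{\rm cx}4C^2B(\bar g,\bar g')$.

Similarly, $S_2\le_{\rm cx}C\sum_i\omega_i\omega_i'B_{ii}$. The last sum is the average of $B(\bar g,\bar g')$ over simultaneous sign changes within the pairs $(\omega_i,\omega_i')$. Hence $S_2\le_{\rm cx}CB(\bar g,\bar g')$.

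The vector $g$ has the law of $\bar g$ plus an independent centred Gaussian vector, so $B(\bar g,\bar g')\le_{\rm cx}B(g,g')$. To finish, use $\Psi(S_1+S_2)\le\{\Psi(2S_1)+\Psi(2S_2)\}/2$ and the fact that $t\mapsto\mathsf E\Psi\{tB(g,g')\}$ is nondecreasing for $t\ge0$. ∎

**Lemma B.3.** *Let matrices $U_c$ satisfy (B.1) with $s\ge1$, and put $U(x)=\sum_cx_cU_c$. Suppose that the stacked vector $(\xi_1,\ldots,\xi_m)$ is as in Lemma B.2, and let $M=\sum_jU(\xi_j)^\top U(\xi_j)$. For $0<\delta\le1$,*
$$
\mathsf P(\|M-\mathsf EM\|>\delta m)\le2d\exp(-c\delta^2m/s),
$$
*where $c>0$ depends only on $c_0$.*

**Proof.** First let $Z=U(g)^\top U(g)$ with $g$ standard normal, so that $\mathsf EZ=I$. We bound its moments by the pairing argument of Buchholz (2001). By Wick's formula, $\mathsf EZ^k$ is a sum over $(2k-1)!!$ pairings. Each pairing contributes
$$
\sum U_{c_1}^\top U_{c_2}\cdots U_{c_{2k-1}}^\top U_{c_{2k}},
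$$
with paired indices equal.

Read this product from the right, keeping one auxiliary copy of $\mathbb R^N$ for each pair that has been opened but not closed. Write $W_c$ for $U_c$ or $U_c^\top$. Opening a pair applies $x\mapsto\sum_cW_cx\otimes e_c$, of norm $\|\sum_cW_c^\top W_c\|^{1/2}$. Closing it applies $x\otimes e_c\mapsto W_cx$, of norm $\|\sum_cW_cW_c^\top\|^{1/2}$. Both act as the identity on the other copies.

All these norms are at most $(2s)^{1/2}$. The first map opens with $U_c$ and the last closes with $U_c^\top$, so these two have norm one. Therefore
$$
\|\mathsf EZ^k\|\le(2k-1)!!\,(2s)^{k-1}\le k!\,2^k(2s)^{k-1}.
$$
Summing the exponential series gives
$$
\mathsf Ee^{\theta(Z-I)}\preceq e^{16s\theta^2}I\qquad\text{for }|\theta|\le1/(8s). \tag{B.2}
$$

Now define $B(\xi,\zeta)=\frac12\sum_j\{U(\xi_j)^\top U(\zeta_j)+U(\zeta_j)^\top U(\xi_j)\}$. Passing to $(g\pm g')/\sqrt2$ shows that $2B(g,g')=\sum_j(Z_j-Z_j')$, with $2m$ independent copies of $Z$. For independent symmetric matrices $Y_j$, Tropp (2012, Lemma 3.4) gives
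$$
\mathsf E\,\mathrm{tr}\exp\Big(\sum_jY_j\Big)\le\mathrm{tr}\exp\Big(\sum_j\log\mathsf Ee^{Y_j}\Big).
$$
The trace exponential is convex, so Lemma B.2 and (B.2) imply
$$
\mathsf E\,\mathrm{tr}\exp\{\pm2\theta(M-\mathsf EM)/C_0\}\le d\,e^{32ms\theta^2}.
$$
Apply Markov's inequality with $\theta=\delta/(32C_0s)$. ∎

**Lemma B.4.** *Let $\xi_1,\ldots,\xi_m\in\mathbb R^N$ be linear in the $z_i$ of Assumption 3.1, with joint covariance matrix at most $I_m\otimes\Sigma$, where $\Sigma\succ0$. Put $S=m^{-1}\sum_j\xi_j\xi_j^\top$ and let $0<\delta\le1$. There is $C$, depending only on $c_0$, such that each of the following holds with probability at least $1-2/N$.*

*(i) If $m\ge C\delta^{-2}n_\ell$, then, with $Q$ from Lemma B.1,*
$$
-\delta\Phi(\Sigma,Q)\preceq\Phi(S-\mathsf ES,Q)\preceq\delta\Phi(\Sigma,Q).
$$

*(ii) If $m\ge C\delta^{-2}p_1$, then $|b^\top(S-\mathsf ES)b|\le\delta\,b^\top\Sigma b$ for every $b$ of matrix rank at most two.*

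**Proof.** (i) Apply Lemma B.3 to the vectors $\Sigma^{-1/2}\xi_j$. Then
$$
M/m=\Phi(\Sigma,Q)^{-1/2}\Phi(S,Q)\Phi(\Sigma,Q)^{-1/2}.
$$
We have $s\le4N/(\ell_1\ell_2)$ and
$$
\log d=\sum_{j=1}^2\log\binom{p_j+\ell_j-1}{\ell_j}\le\sum_{j=1}^2\ell_j\log\frac{2ep_j}{\ell_j}\le2\ell\log\frac{2ep_1}{\ell}.
$$
For $\ell\ge2$ this gives $s\log d\le8n_\ell$. For large $C$, the failure probability is at most $2/d\le2/N$.

For $\ell=1$, apply the case just proved to the format $N\times1$ at level $N$. By (2.7), it gives $-\delta\Sigma\preceq S-\mathsf ES\preceq\delta\Sigma$, as required.

(ii) Replace each matrix $\Xi_j=\mathrm{vec}^{-1}(\xi_j)$ by $\mathrm{diag}(\Xi_j,\Xi_j)$. Bilinear forms in this matrix are exactly the sums $u_1^\top\Xi_jv_1+u_2^\top\Xi_jv_2$. Add $\epsilon I$ to the induced dominating covariance matrix, and apply (i) in the format $2p_1\times2p_2$ at level $2p_1$. Use (2.7) to obtain the scalar inequalities. The corresponding events decrease as $\epsilon\downarrow0$, and their intersection gives (ii). ∎

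**Lemma B.5.** *In (4.1), let $y_t=b^\top x_t$. Then*
$$
\Gamma=I_T\otimes(I-bb^\top)+\Gamma_y\otimes bb^\top,\qquad 0\prec\Gamma_y\preceq I,\qquad\Gamma_y\preceq\kappa^{-2}D,\qquad\sigma_y^2=1-\kappa/2 .
$$
*If $\gamma_1\le\cdots\le\gamma_T$ are the eigenvalues of $\Gamma_y$ and $h_j=1-\gamma_j$, then*
$$
0\le h_j<1,\qquad\sum_jh_j=\kappa T/2,\qquad\gamma_j^{-1}\le16\{1+(\kappa T/j)^2\}.
$$

**Proof.** Put $\varphi=1-\kappa$. The process $y_t$ is a stationary AR(1) with coefficient $\varphi$ and innovation standard deviation $\sigma=(1+\varphi)/2$. It is independent of the random walk orthogonal to $b$, which gives the form of $\Gamma$.

The spectral density of $\Delta y_t$ is $\sigma^2x/(\kappa^2+\varphi x)$, where $x=|1-e^{i\omega}|^2\le4$. This is at most $1\wedge(x/\kappa^2)$. Also $\mathsf{Var}(\Delta y_t)=2\sigma^2/(1+\varphi)=1-\kappa/2$. These facts give everything except the lower bound on the $\gamma_j$.

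The precision matrix of $(y_0,\ldots,y_T)$ has quadratic form
$$
\sigma^{-2}\{\kappa^2\|y\|^2+\varphi\|\Delta y\|^2+\varphi\kappa(y_0^2+y_T^2)\},
$$
and $w^\top\Gamma_y^{-1}w$ is its minimum subject to $\Delta y=w$. Take the solution $y$ of least norm. By (2.5), $\|y\|^2=w^\top D^{-1}w\le T^2\|w\|^2$. For every $t$,
$$
y_t^2\le\frac{\|y\|^2}{T+1}+\sum_{r=1}^T|y_r^2-y_{r-1}^2|\le3\|y\|\|w\|.
$$
Hence $\kappa(y_0^2+y_T^2)\le3(\kappa^2\|y\|^2+\|w\|^2)$. Since $\sigma^{-2}\le4$, we obtain $\Gamma_y^{-1}\preceq16(I+\kappa^2D^{-1})$. The bound on $\gamma_j^{-1}$ follows from (2.5). ∎
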